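# Selecting Categories from Intersection Sizes: Bounds for Category Tree Construction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The leading heuristic for building a category tree from $n$ candidate sets first decides which candidates to cover, using only their weights, sizes and pairwise intersection sizes. We ask how far this step can be improved. We give it unlimited running time and the size of every intersection of at most $k$ candidates, and require that some tree covers the candidates it selects.

For every fixed similarity threshold strictly between 0 and 1 and every $2\le k\le\sqrt n$, the best performance ratio is $\Theta(n/k)$ in the Perfect-Recall variant and $\Omega(n/k^2)$ in the Jaccard and $F_1$ variants. The latter bound persists, and becomes tight, when the selected candidates need only meet a smaller fixed positive threshold. It is attained up to polylogarithmic factors in $k$ already when the threshold is relaxed by $\mathrm{polylog}(k)/k$. For Perfect-Recall we determine the ratio for every relaxation of up to half the threshold. The lower bounds are unconditional. Their item sets are necessarily of size exponential in $k$.

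## 1 INTRODUCTION

An e-commerce platform can easily list many item sets that it would like to offer as categories, such as the results of frequent searches. Since each item may appear on only one branch of the category tree, most of these sets must be approximated or given up. Avron et al. [1] formalized this as the Optimal Category Tree problem, where the goal is to maximize the weight of the input sets that have a sufficiently similar category.

Both of their algorithms begin by comparing the input sets in pairs. CTCR derives *conflicts* among pairs and triplets from pairwise intersection sizes, and selects a conflict-free family that it then tries to cover entirely. CCT derives the shape of the tree from the matrix of pairwise similarities. In the Exact variant, where a category must equal its input set, pairs determine precisely which families can be covered. In the other variants they do not.

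*Example 1.1.* Consider the queries "black shirt", "nike shirt" and "long sleeve shirt". One store sells three shirts, each matching a different pair of queries. Another sells four shirts: one matches all three queries, and each query has one further match of its own. In both stores every query has two results and every two queries share one. Suppose that a category must contain all results of its query, with precision at least $2/3$. In the first store, the root covers all three queries. In the second, the covering categories share a shirt and are therefore nested. Covering all three queries would give the top category four shirts and precision $1/2$. CTCR finds no conflict in either store.

Avron et al. mention the option of examining conflicts of a higher order. We study the strongest form of this option, in which the selection may depend on *all intersection sizes of at most $k$ sets*. Any $k$ sets can then be analyzed exactly, which gives a ratio of $n/k$. The following table shows how much better one can do, for $2\le k\le\sqrt n$ and a fixed threshold $\delta\in(0,1)$. *Slack* $\eta$ means that the selected sets need only be coverable at threshold $\delta-\eta$.

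| Variant | Slack | Best ratio |
|---|---|---|
| Perfect-Recall | $0\le\eta\le 2^{-k}\delta$ | $\Theta(n/k)$ |
| Perfect-Recall | $2^{-k}\delta<\eta\le\delta/2$ | $\Theta(n\log(1/\eta)/k^2)$ |
| Jaccard, $F_1$ | fixed $0<\eta<\delta$ | $\Theta(n/k^2)$ |
| Jaccard, $F_1$ | $\mathrm{polylog}(k)/k$ | $(n/k^2)\log^{O(1)}k$, and $\Omega(n/k^2)$ |
| Jaccard, $F_1$ | $0$ | $\Omega(n/k^2)$ and $O(n/k)$ |

In particular, for every fixed $k$ there are two inputs with identical statistics such that all sets can be covered in one and only $O(1)$ in the other. On the other hand, with fixed slack, intersection sizes are worth quadratically more than the conflicts derived from them (Example 3.3).

The lower bounds adapt the Chebyshev method of Linial and Nisan [2] for estimating a union from small intersections. The main work lies in the upper bounds for Jaccard variants. There, an optimal category need not be a union of input sets, and all categories compete for items. We reduce this competition to one function on the Boolean cube, a maximum over tree branches, and approximate it by a low-degree polynomial.

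Our bounds concern what can be selected or estimated from the statistics. They do not bound the final score of an algorithm that goes on to inspect individual items.

## 2 MODEL

We recall the setting of [1], define the selection step, and state the bounds.

### 2.1 Formal Setting

**Input.** An input consists of nonempty item sets $q_1,\dots,q_n$ with nonnegative weights. The *type* of an item $u$ is the vector $x(u)\in\{0,1\}^n$ indicating the sets that contain it.

**Solution space.** A category tree is a rooted tree in which every item is placed at one node. The category of a node consists of the items placed at that node or below it. Thus any two categories are nested or disjoint. By duplicating nodes, we may give each covered set its own non-root node.

**Cover terminology.** In the Jaccard variant, a category $C$ *$\delta$-covers* $q$ if $|q\cap C|\ge\delta|q\cup C|$. In the Perfect-Recall variant, it does so if $q\subseteq C$ and $|q|\ge\delta|C|$. A family is *$\delta$-coverable* if one tree $\delta$-covers all its members. The maximum weight of such a family is $\mathrm{OPT}_\delta$. Fixed thresholds are rational.

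**Other variants.** Since $F_1=2J/(1+J)$, where $J$ is the Jaccard index, an $F_1$ threshold is a Jaccard threshold. The cutoff scores of [1] lie between $\delta$ and 1 times the covered weight. Our Jaccard bounds therefore carry over to these variants.

### 2.2 Profiles and Selectors

**Profiles.** Let $k\ge2$. The *$k$-profile* of an input lists its weights and the numbers $|\bigcap_{i\in S}q_i|$ for $1\le|S|\le k$. Inputs with the same $k$-profile are *$k$-twins*. Equivalently, they have the same weights, and $\sum_uP(x(u))$ is the same in both for every polynomial $P$ of degree at most $k$ with $P(0)=0$.

The 2-profile determines the conflicts of CTCR and the embeddings of CCT. The $k$-profile determines the Venn diagram of any $k$ sets, and hence whether they are coverable.

**Selectors.** A *$(\delta,\delta')$-selector of order $k$* maps each $k$-profile to a family that is $\delta'$-coverable in every input with that profile. Its ratio is the supremum, over inputs with $n$ sets, of $\mathrm{OPT}_\delta$ divided by the selected weight. Its running time is unrestricted.

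The best selector returns the heaviest permitted family. Suppose that every $\delta$-coverable family of at most $t$ sets is $\delta'$-coverable in every $k$-twin. Then the $t$ heaviest members of an optimal family are permitted, so the ratio is at most $\max\{1,n/t\}$. This always applies with $t=k$.

### 2.3 Bounds

**Theorem 2.1 (Perfect-Recall).** *Fix $\delta\in(0,1)$. Let $0\le\eta\le\delta/2$ and $L=\min\{k,\lceil\log_2(1/\eta)\rceil\}$, with $L=k$ for $\eta=0$. The best ratio of a $(\delta,\delta-\eta)$-selector of order $k$ is $\Theta(1+nL/k^2)$. The constants depend only on $\delta$.*

**Theorem 2.2 (Jaccard).** *Fix $0<\delta'\le\delta<1$. The constants below depend only on $\delta$ and $\delta'$.*

*(a) For all $n$ and $k\geq 2$ there are unweighted $k$-twins such that all $n$ sets are $\delta$-coverable in the first, while no tree $\delta'$-covers more than $O(k^2)$ sets in the second.*

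*(b) If $\delta'<\delta$, there is $c>0$ such that every $\delta$-coverable family of at most $ck^2$ sets is $\delta'$-coverable in every $k$-twin.*

*Hence, for $\delta'<\delta$, the best ratio is $\Theta(1+n/k^2)$.*

**Theorem 2.3 (Jaccard, vanishing slack).** *Fix $\delta_0>0$. There is a constant $c$ such that the following hold for all sufficiently large $k$, with $\eta=(\log^ck)/k$ and $\rho=(1+n/k^2)\log^ck$.*

*(a) For every $\delta\in[\delta_0,1]$, the best $(\delta,\delta-\eta)$-selector of order $k$ has ratio at most $\rho$.*

*(b) For every input, and all $\delta\in[\delta_0,1-\eta]$ outside an input-dependent set of measure at most $\eta\log_2n$, the best $(\delta+\eta,\delta)$-selector of order $k$ returns a $\delta$-coverable family of weight at least $\mathrm{OPT}_\delta/(2\rho)$.*

Part (b) compares with the optimum at the same threshold. It covers most thresholds once $\eta\log n$ is small.

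Both lower bounds are proved by exhibiting twins. They therefore also apply to estimating the optimal score from the profile. They also limit rules that, like CTCR, may select an uncoverable family. Such a rule selects the same family $S$ on both twins of Theorem 2.2(a), and on the second only $O(k^2)$ members of $S$ can be covered.

## 3 LOWER BOUNDS

We first describe two building blocks, and then combine them for each variant.

### 3.1 Building Blocks

**Clouds.** A *cloud* of density $p\in(0,1]$ and mass $m$ has $mp^{|x|}(1-p)^{n-|x|}$ items of each type $x$. Any $i$ sets share $mp^i$ of its items, and the union of any $r$ sets contains $m(1-(1-p)^r)$ of them. We allow rational numbers of items and clear denominators at the end, by the same factor in both twins.

For fixed $k$, our arguments involve only boundedly many sets at a time and boundedly many densities. Replacing full independence by bounded independence then makes the inputs polynomial in $n$.

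**Extrapolation.** The next lemma, which is the device behind [2], supplies the densities.

**Lemma 3.1.** *For $0<z\le1/2$ there are rationals $p_0,\dots,p_k\in[z^2,1]$ and $c_0,\dots,c_k$ such that $\sum_jc_jg(p_j)=g(0)$ for every polynomial $g$ of degree at most $k$, and $\Gamma:=\sum_j|c_j|\le\cosh(3kz)$.*

*Proof.* Map $[-1,1]$ affinely onto $[z^2,1]$, and let the $p_j$ be the images of the $k+1$ extremal points of the Chebyshev polynomial $T_k$. Let $c_j$ be the Lagrange coefficients for evaluation at 0. They alternate in sign, as do the values $\pm1$ of $T_k$ at these points. Hence
$$\Gamma=T_k\Big(\frac{1+z^2}{1-z^2}\Big)=\cosh\Big(k\ln\frac{1+z}{1-z}\Big)<\cosh(3kz).$$
The inequality is strict, so it survives moving the $p_j$ to nearby rationals in $[z^2,1]$. ∎

Since $\sum_jc_j=1$, the positive coefficients sum to $(\Gamma+1)/2$, and the negative ones to $-(\Gamma-1)/2$.

### 3.2 Perfect-Recall Variant

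We prove the lower bound of Theorem 2.1, using unit weights. Apply Lemma 3.1 with $z=\kappa L/k$, where $\kappa=(1-\delta)\delta^2/144$, and let $B=12\cdot2^{-L}/\delta^2$.

**Construction.** For each $j$, take a cloud of density $p_j$ and mass $B|c_j|$. Add it to the first input if $c_j<0$, and to the second if $c_j>0$. Taking $g(p)=p^i$ for $1\le i\le k$ shows that the inputs are $k$-twins.

By convexity, $\Gamma-1\le6\kappa(\cosh(L/2)-1)\le6\kappa2^L$. So the first input has total mass $m=B(\Gamma-1)/2\le(1-\delta)/4$, and the second has total mass $m+B$. In both, every set has the same size $w\le m$.

Now add to both inputs a cloud of density $\delta/2$ and mass $y$, and a cloud of density 1 and mass $y'$, where
$$y=\frac{1/\delta-1-m+w}{1-\delta/2}\in[0,1/\delta],\qquad y'=1-w-\frac{\delta y}2\ge\frac14 .$$
Every set now has size 1, and the total masses are $1/\delta$ and $1/\delta+B$.

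**Scores.** In the first input, the root $\delta$-covers every set.

In the second, all sets share an item, so all covering categories are nested. The largest contains every covered set. As $\eta\le2^{1-L}$ and $\eta\le\delta/2$, its size is at most
$$\frac1{\delta-\eta}\le\frac1\delta+\frac{2\eta}{\delta^2}\le\frac1\delta+\frac B3 .$$
All densities are at least $z^2$. Hence the union of any $r=\lceil L/z^2\rceil$ sets has size at least
$$\Big(\frac1\delta+B\Big)(1-e^{-L})=\frac1\delta+B-B\Big(1+\frac{\delta2^L}{12}\Big)e^{-L}>\frac1\delta+\frac B2 .$$
Thus fewer than $r=O(k^2/L)$ sets are $(\delta-\eta)$-covered, and every selector has ratio $\Omega(nL/k^2)$. ∎

### 3.3 Jaccard Variant

Here intersecting sets may be covered on different branches, so we need a bound that applies to trees of any shape.

**Lemma 3.2.** *Suppose that all sets have size $s$, any two share at most $\delta'^3s/2$ items, and their union has size at most $Ms$. Then a tree $\delta'$-covers at most $2M/\delta'^4$ sets.*

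*Proof.* A category that covers $q$ contains at least $\delta's$ items of $q$ and has size at most $s/\delta'$. The maximal covering categories are disjoint, so there are at most $M/\delta'$ of them.

Let $C$ be one of these, and suppose that $r$ sets are covered by categories contained in $C$. Let $d(u)$ count those of the $r$ sets that contain $u$. By Cauchy–Schwarz,
$$(r\delta's)^2\le|C|\sum_{u\in C}d(u)^2\le\frac s{\delta'}\Big(rs+\frac{r^2\delta'^3s}2\Big).$$
This gives $r\le2/\delta'^3$. ∎

*Proof of Theorem 2.2(a).* Choose $\gamma\in(0,1/2]$ with $\cosh(3\gamma)\le2/\delta-1$. Apply Lemma 3.1 with $z=\gamma/k$, and let $\sigma=\delta'^3/2$.

For each $j$, take a cloud of density $\sigma p_j$ and mass $|c_j|/(\sigma p_j)$. Add it to the first input if $c_j<0$, and to the second if $c_j>0$. In the first input, also give each set one unit of private items. Taking $g(p)=(\sigma p)^{i-1}$ for $1\le i\le k$ shows that the inputs are $k$-twins.

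Every set has size $s=(\Gamma+1)/2\le1/\delta$. In the first input, the private parts are disjoint categories that $\delta$-cover all sets. In the second, two sets share at most $\sigma s$ items, and the total mass is at most $s/(\sigma z^2)$. Lemma 3.2 gives the bound $O(k^2)$. ∎

*Example 3.3.* Conflicts alone are weaker than profiles. Take a single cloud of density $p=\min\{(1-\delta)/k,\delta'^3/2\}$. Among any $k$ sets, each has a private part of relative size $(1-p)^{k-1}\ge\delta$. So there is no conflict of order at most $k$, just as for $n$ disjoint sets. Yet by Lemma 3.2 only $O(k)$ sets are $\delta'$-coverable. A selector that sees only these conflicts has ratio $\Omega(n/k)$ even with fixed slack, whereas Theorem 2.2 gives $O(1+n/k^2)$.

## 4 UPPER BOUNDS

We start with Perfect-Recall, where only unions matter. We then reduce the Jaccard variant to polynomial approximation, and carry out the approximation for fixed and for vanishing slack. Throughout, $q'_i$ denotes the counterpart of $q_i$ in a $k$-twin.

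### 4.1 Perfect-Recall Variant

We prove the upper bound of Theorem 2.1. If $L=k$, it follows from Section 2.2 with $t=k$. So let $L=\lceil\log_2(1/\eta)\rceil$.

For $0<\varepsilon\le1/3$, the OR of $t$ bits has a polynomial approximation with uniform error $\varepsilon$ and degree $O(\sqrt{t\log(1/\varepsilon)})$ [3]. Take $\varepsilon=\eta/8$ and subtract the value at 0. For $t\le ck^2/L$, with $c$ a small constant, we obtain a polynomial of degree at most $k$ that vanishes at 0 and lies within $\eta/4$ of 1 elsewhere on the cube. Summing it over the items of both twins gives
$$\Big|\bigcup_{i\in S}q'_i\Big|\le\frac{1+\eta/4}{1-\eta/4}\Big|\bigcup_{i\in S}q_i\Big|\le(1+\eta)\Big|\bigcup_{i\in S}q_i\Big|\qquad\text{for }|S|\le t .$$

Take a tree that $\delta$-covers at most $t$ chosen sets, each at its own node. In the twin, let the category of each non-root node be the union of the chosen sets assigned to it or below it. Sets at incomparable nodes are disjoint in the first input, and hence in the twin, so this is a valid tree. Each of these categories grows by a factor of at most $1+\eta$, so the precision is at least $\delta/(1+\eta)\ge\delta-\eta$. Section 2.2 now gives the ratio. ∎

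### 4.2 From Polynomials to Trees

Consider a tree that $\delta$-covers $q_1,\dots,q_t$ in the Jaccard variant. Restrict types to these $t$ coordinates, and move items of type 0 to the root, which cannot hurt.

For a node $v$, let $A_v$ index the sets whose node is $v$ or an ancestor of $v$. At the root, $A_v=\emptyset$. For $\lambda\in\mathbb R_{\ge0}^t$ define
$$\Lambda(x)=\sum_i\lambda_ix_i,\qquad f_\lambda(x)=\max_v\sum_{i\in A_v}\lambda_i\big((1+\delta)x_i-\delta\big).$$
Note that $0\le f_\lambda\le\Lambda$.

**Lemma 4.1.** *Let $t\le\eta2^{k-2}$. Suppose that for every $\lambda\ge0$ there is a polynomial $P$ of degree at most $k$ with $|P-f_\lambda|\le\eta\Lambda/4$ on $\{0,1\}^t$. Then the $t$ sets are $(\delta-\eta)$-coverable in every $k$-twin.*

*Proof.* We keep the nodes of the tree and place the items of the twin. If $C_i$ is the category at the node of $q_i$, define the *margin*
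$$M_i=|q_i\cap C_i|-\delta|q_i\cup C_i|=\sum_{u\in C_i}\big((1+\delta)x_i(u)-\delta\big)-\delta|q_i| .$$
The given tree has $M_i\ge0$. It suffices to achieve margins $M'_i\ge-\eta|q_i|$ in the twin.

**Small sets.** Call $q_i$ *small* if $|q_i|<2^{k-1}$. Let $D(x)$ be the difference between the numbers of items of type $x$ in the two inputs. We claim that $D(x)=0$ whenever $x_i=1$ for a small set $q_i$.

Otherwise, the support of $D$ on the face $x_i=1$ is nonempty and has fewer than $2^k$ points. Repeatedly pick a coordinate on which the remaining points differ, and keep the smaller side. After at most $k-1$ steps one point remains. The product of $x_i$ and the corresponding literals has degree at most $k$, vanishes at 0, and is nonzero at exactly one point of the support of $D$. This contradicts the definition of twins.

Thus the items that lie in small sets can be matched by type. Place them in the twin as in the given tree. Let $R$ and $R'$ be the remaining items of nonzero type in the two inputs.

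**Fractional placement.** Fix $\lambda$. The largest contribution that an item $u$ can make to $\sum_i\lambda_iM'_i$ is $f_\lambda(x(u))$. Since $P(0)=0$, the sums of $P$ over $R$ and $R'$ are equal. Therefore
$$\sum_{u\in R'}f_\lambda(x(u))\ge\sum_{u\in R}f_\lambda(x(u))-\frac\eta2\sum_i\lambda_i|q_i| .$$
Placing each item of $R'$ at its best node thus gives
$$\sum_i\lambda_i\Big(M'_i+\frac\eta2|q_i|\Big)\ge\sum_i\lambda_iM_i\ge0 .$$
This holds for every $\lambda\ge0$. By linear programming duality, some fractional placement of $R'$ satisfies $M'_i\ge-\eta|q_i|/2$ for all $i$.

**Rounding.** Besides nonnegativity, this linear program has one equation per item and $t$ inequalities. A basic solution therefore splits at most $t$ items. Move these to the root. No small set contains such an item, so the margins of small sets do not decrease. Any other margin decreases by at most $t\le\eta|q_i|/2$. ∎

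### 4.3 Fixed Slack

We obtain the polynomial from a quantum query algorithm. The algorithm is only a proof device. We use the following published facts.

1. The acceptance probability of an algorithm that makes at most $T$ queries to $x\in\{0,1\}^t$ is a polynomial in $x$ of degree at most $2T$ [4].
2. An index maximizing $\lambda_ix_i$ can be found with probability at least $1/2$ using $O(\sqrt t)$ queries [5].
3. Suppose a circuit accepts with probability $a\ge a_0>0$. Then $O(1/(\varepsilon\sqrt{a_0}))$ runs of it and its inverse estimate $a$ within a factor $1\pm\varepsilon$, with probability at least $8/\pi^2$. An expected $O(1/\sqrt a)$ runs yield a sample of its output conditioned on acceptance [6].

**Lemma 4.2.** *For every $\varepsilon>0$ there is $K(\varepsilon)$ such that, for every tree and every $\lambda\geq 0$, some polynomial $P$ of degree at most $K(\varepsilon)\sqrt t$ satisfies $|P-f_\lambda|\le\varepsilon\Lambda$ on $\{0,1\}^t$.*

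*Proof.* It suffices to obtain error $O(\varepsilon)\Lambda$ for small $\varepsilon$. Fix $x$ with $\Lambda=\Lambda(x)>0$, and let $\pi$ be the distribution $\pi(i)=\lambda_ix_i/\Lambda$. Writing $\lambda(A)=\sum_{i\in A}\lambda_i$, we have
$$f_\lambda(x)/\Lambda=\max_v\big[(1+\delta)\pi(A_v)-\delta\lambda(A_v)/\Lambda\big].\tag{1}$$
Each step below is repeated until its failure probability is at most $\varepsilon$.

First find $B=\max_i\lambda_ix_i$. Consider the circuit that picks $i$ uniformly, rejects if $\lambda_i>B$, and otherwise accepts with probability $\lambda_ix_i/B$. It uses $O(1)$ queries and accepts with probability $\Lambda/(tB)\ge1/t$. Conditioned on acceptance, $i$ has distribution $\pi$. Fact 3 gives an estimate $\tilde\Lambda\in(1\pm\varepsilon)\Lambda$, as well as independent samples from $\pi$ at expected cost $O(\sqrt t)$ each.

The sets $A_v$ have VC dimension at most 1. Indeed, if two indices lie in a common $A_v$, then every $A_{v'}$ containing the lower one contains the upper one. By the Vapnik–Chervonenkis theorem [7], a number of samples depending only on $\varepsilon$ estimates every $\pi(A_v)$ within $\varepsilon$, with probability at least $1-\varepsilon$.

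Substitute these estimates into (1). At a maximizer of either the true or the estimated expression the value is nonnegative, because the root gives 0. The subtracted term there is thus at most 2. Hence the two maxima differ by $O(\varepsilon)$. Accept with probability equal to the estimated maximum, capped at 1.

Abort after $O_\varepsilon(\sqrt t)$ queries, which by Markov's inequality adds at most $\varepsilon$ to the failure probability. By Fact 1, the acceptance probability is a polynomial $F$ of degree $O_\varepsilon(\sqrt t)$, and $|F-f_\lambda/\Lambda|=O(\varepsilon)$ wherever $\Lambda>0$. Take $P=\Lambda F$. Where $\Lambda=0$, both $P$ and $f_\lambda$ vanish. ∎

*Proof of Theorem 2.2(b).* Let $\eta=\delta-\delta'$ and $c=\min\{K(\eta/4)^{-2},\eta/5\}$. Since $k^2\le5\cdot2^{k-2}$, Lemmas 4.1 and 4.2 apply to every family of at most $ck^2$ sets. ∎

### 4.4 Vanishing Slack

In Lemma 4.2, the cost of searching among $t$ sets is multiplied by the cost of accuracy. We now show that, for a simple class of trees, accuracy $O(1/\sqrt t)$ costs only logarithmic factors.

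A *spider* is a tree that branches only at the root. Its *legs* are disjoint sequences of indices, and the sets $A_v$ are the prefixes of the legs. Below, $\tilde O$ hides powers of $\log t$ and factors depending on $\delta_0$.

**Lemma 4.3.** *Let $\delta\in[\delta_0,1]$ and let $t$ be sufficiently large. For every spider with at most $t$ sets and every $\lambda\geq 0$, some polynomial $P$ of degree $\tilde O(\sqrt t)$ satisfies $|P-f_\lambda|\le145\Lambda/\sqrt t$ on the cube.*

*Proof.* For a set of indices $I$, write
$$m(I)=\sum_{i\in I}\lambda_ix_i,\qquad \mathrm{val}(I)=(1+\delta)m(I)-\delta\lambda(I).$$
Then $\mathrm{val}(I)\le\lambda(I)$. Moreover, $\mathrm{val}(I)>0$ implies $m(I)\ge\delta\lambda(I)/2$.

**Coins.** A *coin* is a polynomial with values in $[0,1]$ on the cube, and its *cost* is its degree. Tossing it gives heads with probability equal to its value at $x$. Suppose an adaptive procedure tosses coins of total cost at most $T$ in every run. Then its expected output is a polynomial of degree at most $T$. We describe such a procedure for estimating $f_\lambda(x)$. "With high probability" means with failure probability at most $t^{-10}$.

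**Amplification.** For an integer $K\ge1$, let $S_K(y)=\sin^2(K\arcsin\sqrt y)$. This is a polynomial of degree $K$, of the form $yR_K(y)$. On $[0,1]$ we have $0\le S_K\le1$ and $0\le R_K\le K^2$. If $K^2y\le1$, then $K\arcsin\sqrt y\le\pi/2$, and so $R_K(y)\ge4K^2/\pi^2\ge K^2/3$.

Given a coin $p$ and $p_0\in(0,1]$, the test $\mathrm{Detect}(p,p_0)$ tosses $S_K(p)$ a total of $O(\log t)$ times for each power of two $K\le p_0^{-1/2}$. It answers yes if any toss gives heads. For $p_0\ge t^{-2}$, its cost is $\tilde O(\deg(p)/\sqrt{p_0})$, and it behaves as follows.

- If $p(x)\ge p_0$, some such $K$ has $1/4<K^2p(x)\le1$, so $S_K(p(x))\ge1/12$. The answer is yes with high probability.
- If $p(x)\le p_0t^{-20}$, the answer is no with high probability.
- If $p(x)=0$, the answer is always no.

**Finding the scale.** Binary search over the positive values $\beta$ among the $\lambda_i$, using $\mathrm{Detect}(\frac1t\sum_{\lambda_i\ge\beta}x_i,\frac1t)$. Let $B$ be the largest value answered yes, and output 0 if there is none. We always have $B\le\Lambda$. Except for a failure of Detect, $B=\max_i\lambda_ix_i$.

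The coin $a=\sum_{\lambda_i\le B}\lambda_ix_i/(tB)$ then has value $\Lambda/(tB)\ge1/t$. For successive powers of two $K\le\sqrt t$, toss $S_K(a)$ a total of $O(\log t)$ times. Stop once the frequency of heads is at least $1/24$, and output 0 if this never happens. The bias is at most $1/48$ while $K^2a\le1/48$, and is at least $1/12$ for the largest $K$ with $K^2a\le1$. So with high probability
$$\hat\Lambda:=tB/K^2\in[\Lambda,48\Lambda].$$
In every run, $\hat\Lambda\le t\Lambda$. These steps cost $\tilde O(\sqrt t)$. Put $h=\hat\Lambda/\sqrt t$.

**Testing one leg.** Let $\theta>0$ and $w\ge h$, and let $I$ be a prefix of a leg with $\lambda(I)\le w$. We construct a coin $g$ of cost $\tilde O(w/h)$ such that:

- $g\ge1/2$ if some prefix of $I$ has value at least $\theta+2h$;
- $g\le t^{-30}$ if all prefixes of $I$ have value below $\theta$.

Consider the $O(t)$ dyadic intervals of positions in $I$. For $d=\lceil\log_2t\rceil+1$, each index lies in at most $d$ intervals, and each prefix is a disjoint union of at most $d$ intervals. Let $z$ be the vector that lists $m(S)$ for each interval $S$, repeated $r=O(\log t)$ times. It is linear in $x$, and $\|z\|_1\le rdw$ on the whole cube.

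Add to each coordinate independent noise with density
$$\phi(u)=\frac{2\sin^2(\tau u/2)}{\pi\tau u^2},\qquad\tau=16d/h .$$
The noise exceeds $h/(2d)$ in absolute value with probability at most $1/(2\pi)$. Taking medians of the $r$ copies therefore estimates the values of all prefixes within $h$, except with probability $t^{-40}$. Let $H(z)$ be the probability that some estimated value is at least $\theta+h$. In the two cases above, $H\ge1-t^{-40}$ and $H\le t^{-40}$, respectively.

The Fourier transform of $\phi$ is supported in $[-\tau,\tau]$, so Bernstein's inequality gives $\|\phi^{(j)}\|_1\le\tau^j$. Now $H$ is the convolution of a $[0,1]$-valued function with a product of copies of $\phi$. Hence all its partial derivatives of order $j$ are bounded by $\tau^j$. Its Taylor polynomial $\tilde H$ at 0 of degree $N-1$ has error at most $(\tau rdw)^N/N!$. This is at most $t^{-40}$ for some $N=\tilde O(w/h)$. Take $g=(\tilde H+t^{-40})/(1+2t^{-40})$.

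**Testing all legs.** Given $\theta>0$, we design a test that answers yes if $f_\lambda\ge\theta+2h$ and no if $f_\lambda<\theta$.

For each $w\in\{h,2h,4h,\dots\}$ with $w\le4\hat\Lambda/\delta$, do the following. Let $I_j$ be the longest prefix of leg $j$ with $\lambda(I_j)\le w$, and let $g_j$ be its coin. Define
$$a_w=\sum_j\frac{m(I_j)}{tw},\qquad b_w=\sum_j\frac{m(I_j)g_j}{tw},\qquad K=\Big\lfloor\sqrt{tw/\hat\Lambda}\Big\rfloor,\qquad p=b_wR_K(a_w).$$
Since $0\le b_w\le a_w\le1$, we have $0\le p\le S_K(a_w)$, so $p$ is a coin. Its cost is $\tilde O(w/h+K)$. Run $\mathrm{Detect}(p,p_0)$ with $p_0=\delta w/(96\hat\Lambda)$. The test answers yes if any $w$ gives yes. The cost for each $w$ is
$$\tilde O\Big(\sqrt{\hat\Lambda/w}\,\big(w/h+\sqrt{tw/\hat\Lambda}\big)\Big)=\tilde O(\sqrt t).$$

If $f_\lambda<\theta$, then every $g_j\le t^{-30}$. So $p\le t^{-30}\le p_0t^{-20}$ for every $w$.

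Suppose that $f_\lambda\ge\theta+2h$, and let $I$ be an optimal prefix, on leg $j$. Then $2h\le\lambda(I)\le2\hat\Lambda/\delta$, so one of our scales has $w/2<\lambda(I)\le w$. At this scale $I\subseteq I_j$, so $m(I_j)\ge\delta w/4$ and $g_j\ge1/2$. Hence $b_w\ge\delta/(8t)$. The legs are disjoint, so $K^2a_w\le\Lambda/\hat\Lambda\le1$. Therefore
$$p\ge\frac{\delta}{8t}\cdot\frac{K^2}{3}\ge p_0 .$$

**Output.** Binary search with this test over the multiples of $h$ in $[0,\hat\Lambda]$, and output the resulting $\theta$. The total cost is $\tilde O(\sqrt t)$ in every run. Except with probability $t^{-9}$, we have $\theta\le f_\lambda<\theta+3h$, where $3h\le144\Lambda/\sqrt t$. In every run the output lies in $[0,t\Lambda]$. The expected output is the required polynomial. ∎

*Proof of Theorem 2.3.* Choose $t=\lfloor k^2/\log^{c'}k\rfloor$, with $c'$ large enough that the degree in Lemma 4.3 is at most $k$. For a large enough $c$ and large $k$, we have $580/\sqrt t\le\eta$ and $t\le\eta2^{k-2}$.

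For (a), take the $t$ heaviest members of an optimal family, or all of them if there are fewer. Their nodes form a forest under the ancestor relation. Label each leaf 1. Label any other node by the largest label of its children, plus one if that label occurs at least twice.

A node with label $\ell$ has at least $2^{\ell-1}$ leaves below it, so at most $\log_2t+1$ labels are used. The nodes with a given label form downward paths, and nodes on different paths are incomparable. Each label class is therefore covered by a spider. By Lemmas 4.1 and 4.3, the heaviest class is $(\delta-\eta)$-coverable in every $k$-twin. The ratio is at most $(\log_2t+1)\max\{1,n/t\}\le\rho$, after increasing $c$ if necessary.

For (b), we may assume that the largest weight $W$ is positive. Then $W\le\mathrm{OPT}_\delta\le nW$, and $\psi(\delta)=\log_2\mathrm{OPT}_\delta$ is nonincreasing. Hence
$$\int_{\delta_0}^{1-\eta}\big(\psi(\delta)-\psi(\delta+\eta)\big)\,d\delta\le\eta\log_2n .$$
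So $\mathrm{OPT}_{\delta+\eta}\ge\mathrm{OPT}_\delta/2$ outside a set of measure at most $\eta\log_2n$. Apply (a) at threshold $\delta+\eta$. ∎

## 5 RELATED WORK

The model and the algorithms CTCR and CCT are due to Avron et al. [1]. Gershtein et al. [8, 9] proved computational hardness of order $\tilde\Theta(\sqrt n)$ for the Jaccard and $F_1$ variants and $\tilde\Theta(n)$ for Perfect-Recall. Those bounds restrict running time. Ours restrict the information available for selection, and need no complexity assumption. We know of no earlier bound for this question beyond the immediate ratio $n/k$.

Closest to our work is approximate inclusion–exclusion. Linial and Nisan [2] showed that intersections of order about $\sqrt t$ are necessary and sufficient to estimate a union of $t$ sets within a constant factor. Kahn, Linial and Samorodnitsky [10] studied the small-error regime. They also showed that intersections of order logarithmic in the number of items determine the union, which is the idea behind our treatment of small sets. That argument also shows that twins with different optima need sets of size at least $2^{k-1}$. Sherstov [11] extended the theory to symmetric functions of the events.

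Theorem 2.1 and the twins of Theorem 2.2(a) adapt this line of work to trees. The Jaccard upper bounds need more: $f_\lambda$ is not symmetric, its weights are arbitrary, and the error must be relative to $\Lambda$. Recent work on related questions treats adaptive intersection queries [12] and the complexity of computing optimal bounds on a union [13].

Several techniques are borrowed. De Wolf [14] used quantum algorithms to construct polynomials for approximate inclusion–exclusion. Weighted sampling by maximum finding and amplitude amplification appears in Hamoudi [15]. The single-leg test uses the Fourier mollification of Kane, Nelson and Woodruff [16]. The test over all legs is a polynomial analogue of nested amplitude amplification [6], and the labels in the last proof are Strahler numbers.

## 6 CONCLUSION

We have bounded what the selection step of a category tree algorithm can achieve from intersection sizes. For thresholds below 1, no fixed order gives a ratio sublinear in $n$. In the Jaccard and $F_1$ variants with fixed slack, order $k$ improves the ratio by exactly a factor of $\Theta(k^2)$ for $k\le\sqrt n$. In the Perfect-Recall variant, the improvement moves from $k^2$ to $k$ as the slack shrinks to zero.

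One main case remains open. For Jaccard with no slack, at a prescribed threshold and on worst-case inputs, we have only the bounds $\Omega(n/k^2)$ and $O(n/k)$. It would also be interesting to know whether the selectors of Section 4 can be made to run in time polynomial in the size of the profile.
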